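\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gm}{g_{\max}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Maximizing Reaction via Co-Localization:\\
Exact Optimal Values for a Two-Step Enzymatic Pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We optimize the spatial distributions of both enzymes of an irreversible two-step pathway, modeled by steady reaction-diffusion equations with linear or Michaelis--Menten kinetics in a bounded $C^2$-domain of $\R^3$. No symmetry or pointwise bound is imposed on the enzymes. If the substrate is supplied at the boundary and the intermediate escapes there, we find the exact supremum of the product flux for given enzyme budgets. It is independent of the domain and is not attained. If the substrate is supplied uniformly inside an impermeable boundary and the loss rate of the intermediate is at least that of the substrate, we find the exact infimum of the total enzyme amount that sustains a given flux. We also find a sharp threshold for this flux, above which uniform mixing is the unique optimum and below which no optimizer exists. The unattained values are approached by clusters with a mixed core and a possibly empty halo of a single enzyme. Conversely, along a subsequence of every optimizing sequence, the concentrations seen by the enzymes become distributed as in such a cluster (for uniform supply, below the threshold and with unequal loss rates). For boundary supply and any number of steps, we determine the supremum of the flux within a factor of $e$.
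\end{abstract}

\allowdisplaybreaks

\section{Introduction}
\label{s:Intro}

Enzymes that catalyze consecutive steps of a metabolic pathway are often found together in complexes, clusters, or compartments \cite{Srere,Castellana,Hinzpeter17}. Such co-localization helps an intermediate reach the next enzyme before it decays or diffuses away. It also has a cost, since crowded enzymes deplete their own substrate \cite{Hinzpeter22}. It is therefore natural to ask how much product the best arrangement can deliver, what this arrangement is, and when it does better than uniform mixing. We answer these questions for two continuum models of a two-step pathway in which both enzymes can be placed freely.

Consider a pathway of $n$ irreversible steps in a bounded domain $\Omega\subset\R^3$. Enzyme $i$ has concentration $u_i\ge0$ and converts species $i$, of concentration $\rho_i\ge 0$, into species $i+1$. The steady state satisfies
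\begin{equation}
\label{PDE}
-\Delta\rho_i+\sigma_i\rho_i+q_i=q_{i-1},\qquad q_i=u_if_i(\rho_i)\qquad\text{in }\Omega\quad(i=1,\dots,n),
\end{equation}
where $\sigma_i>0$ is a loss rate and $f_i(y)=y/(1+\kappa_iy)$. The kinetics is linear if $\kappa_i=0$ and of Michaelis--Menten type if $\kappa_i>0$. The substrate, species $1$, is provided in one of two ways:
\begin{align}
\label{BS}
&\text{boundary supply:}&& q_0=0,&&\rho_1=g,\quad\rho_2=\dots=\rho_n=0\quad\text{on }\partial\Omega;\\
\label{VS}
&\text{bulk supply }(n=2)\text{:}&& q_0=\sigma_1g_0,&&\partial_\nu\rho_1=\partial_\nu\rho_2=0\quad\text{on }\partial\Omega.
\end{align}
Here $g\ge0$ is a function with maximum $\gm>0$ on $\partial\Omega$, $g_0>0$ is a constant, and $\nu$ is the exterior unit normal. The product flux and the class of arrangements $u=(u_1,\dots,u_n)$ with budgets $M_i>0$ are
\begin{equation}
\label{JE}
J[u]=\int_\Omega q_n\,dx,\qquad
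\cE=\Big\{u\in L^2(\Omega)^n:\ u_i\ge0\ \text{and}\ \int_\Omega u_i\,dx\le M_i\ \text{for all }i\Big\}.
\end{equation}

Our starting point is the work of Khan and Li \cite{KL1} on boundary supply with $n=1$. They proved that the supremum of $J$ is $M_1f_1(\gm)$ and is approached, but not attained, by localizing the enzyme at the boundary. In \cite{KL2} they characterized the maximizing sequences. Neither paper treats multi-stage reactions. For two steps, Buchner, Tostevin, and Gerland \cite{Buchner1} fixed the first enzyme as a source and found numerically, in one dimension, that the best distribution of the second is a cluster, joined for fast reactions by a zone of constant density; see also \cite{Buchner2}, and \cite{Giunta} for the optimality conditions. The work closest to ours is that of Castellana et al.\ \cite{Castellana}. They numerically optimized spherically symmetric distributions of both enzymes in a bulk-supply model with a cap on the density, and found compact co-clusters surrounded by a halo of the second enzyme. To our knowledge, neither a formula for the optimal flux nor a proof of optimality among all arrangements of both enzymes has been given. We have four main results.

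First, we solve the two-step problem with boundary supply for all budgets and both kinetics; cf.\ Theorem~\ref{t:boundary}. For linear kinetics the answer is
\begin{equation}
\label{linear}
\sup_{\cE}J=\gm\max_{\ell\ge0}\frac{1-\frac12e^{-\ell}}{\dfrac1{\min\{M_1,M_2\}}+\dfrac{(1+\ell)^2}{\max\{M_1,M_2\}}},
\end{equation}
which is $\gm M_1/4$ if $M_1=M_2$. The supremum is not attained. It is approached by a cluster in which a mixed core is surrounded by a halo of the more abundant enzyme. The number $\ell$ is the ratio of the amounts of that enzyme in the halo and in the core.

Second, we solve the problem with bulk supply when $\sigma_2\ge\sigma_1$ and the two enzymes count equally toward one budget; cf.\ Theorem~\ref{t:bulk}. We find the infimum of the total amount of enzyme that produces a given flux, and the exact condition under which uniform mixing is optimal. For linear kinetics and $|\Omega|=1$, the condition is that the yield $J/(\sigma_1g_0)$ be at least $\sigma_2/(4\sigma_1)$. Below this threshold there is no optimizer, and the infimum is approached by increasingly fine lattices of core--halo clusters. In particular, clustering always does better than uniform mixing if $\sigma_2\ge4\sigma_1$.

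Third, we show that the core--halo structure is necessary; cf.\ Theorem~\ref{t:structure}. Along a subsequence of any optimizing sequence, the distribution of the pair $(\rho_1,\rho_2)$ seen by each enzyme converges to that of a core--halo cluster. This holds for boundary supply, and for bulk supply below the threshold if $\sigma_2>\sigma_1$. In the core, the second reaction runs at exactly half the rate of the first.

Fourth, for boundary supply and every $n$, we prove that $\sum_if_i^{-1}(J[u]/M_i)\le\gm$ for all $u\in\cE$, and that one mixed cluster comes within a factor of $e$ of this bound on $J$; cf.\ Theorem~\ref{t:long}.

For one enzyme the sharp upper bound follows from the maximum principle. For two enzymes a different argument is needed, because the intermediate accumulates only where the substrate is depleted. If we express $\int_\Omega(\alpha u_1+\beta u_2)\,dx$ through \eqref{PDE} and formally integrate by parts, we meet the quadratic form
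\[
\alpha\rho_1^{-2}|\nabla\rho_1|^2+\beta\rho_2^{-2}\,\nabla\rho_2\cdot\nabla(\rho_1+\rho_2).
\]
It is indefinite where $\beta\rho_1^2>4\alpha\rho_2^2$, and this is what makes fine clusters profitable. Our key step is to replace the multipliers $\alpha/\rho_1$ and $\beta/\rho_2$ by explicit smaller ones for which the form is a perfect square that vanishes on a core--halo cluster. This calibration is in the spirit of the bounds of optimal design theory \cite{KohnStrang}. In our constructions we prescribe the fluxes and solve for the enzymes, as is done for well-mixed pathways in \cite{Noor}. We also use harmonic transplantation \cite{Hersch} and the critical scaling of Cioranescu and Murat \cite{CM}.

Unequal diffusivities and catalytic constants can be absorbed into $\rho_i$ and $u_i$. This costs no generality for boundary supply, while for bulk supply our assumptions refer to the rescaled variables. We do not impose a density cap. Since we construct bounded concentrations, our optimal values bound those of the capped problems and are their limits as the cap tends to infinity. We leave open the exact value for $n\ge3$, and bulk supply with $\sigma_2<\sigma_1$ or with unequal weights in the budget.

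Section~\ref{s:Prelim} collects basic facts and shows how one-dimensional profiles are realized in $\Omega$. Section~\ref{s:Calib} introduces the core--halo profiles and their calibration. Sections~\ref{s:Boundary} and \ref{s:Bulk} treat boundary and bulk supply, respectively. Optimizing sequences are described in section~\ref{s:Structure}, and longer pathways in section~\ref{s:Long}.

\section{Preliminary Results}
\label{s:Prelim}

Our standing assumptions are as follows:
\begin{enumerate}
\item[(A1)] $\Omega\subset\R^3$ is a bounded domain of class $C^2$. For bulk supply we choose the unit of length so that $|\Omega|=1$.
\item[(A2)] The constants satisfy $\sigma_i>0$, $\kappa_i\ge0$, $M_i>0$, and $g_0>0$.
\item[(A3)] $g\in H^2(\Omega)$, $g\ge0$, and $\gm=\max_{\partial\Omega}g>0$. We set $\Gamma=\{x\in\partial\Omega:g(x)=\gm\}$.
\end{enumerate}
We write $L^2_+(\Omega)$ for the nonnegative functions in $L^2(\Omega)$. We use the $H^2$-estimates for the linear Dirichlet and Neumann problems \cite{GT,Grisvard} and the compact embedding $H^2(\Omega)\hookrightarrow C(\overline\Omega)$.

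For each $u\in L^2_+(\Omega)^n$, the system \eqref{PDE} with \eqref{BS} or \eqref{VS} has a unique nonnegative solution $\rho\in H^2(\Omega)^n$. Indeed, extend $f_i$ by zero to negative arguments. As in \cite[Theorem 2.1]{KL1}, the equations can be solved one after another by minimizing a strictly convex functional. Testing with the negative part gives $\rho_i\ge0$. By comparison, $\rho_i$ is at most the solution of the same equation with $u_i=0$, which is bounded. Hence $q_i\in L^2(\Omega)$ and $\rho_i\in H^2(\Omega)$. For bulk supply this comparison gives $\rho_1\le g_0$.

We call $v_i=u_i/(1+\kappa_i\rho_i)$ the free enzyme concentration. Then $q_i=v_i\rho_i$ and $u_i=v_i+\kappa_iq_i$. The fluxes $Q_i$ and the free amounts $m_i$ are defined by, and satisfy,
\begin{equation}
\label{Qm}
Q_i=\int_\Omega q_i\,dx,\qquad m_i=\int_\Omega v_i\,dx,\qquad\int_\Omega u_i\,dx=m_i+\kappa_iQ_i.
\end{equation}
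The saturation constants $\kappa_i$ will enter our bounds only through the last identity.

Let $\cG$ be the inverse of $-\Delta$ with zero Dirichlet data, and let $h$ be the harmonic function with boundary values $g$.

\begin{lemma}
\label{l:compare}
For boundary supply, set $z_0=\gm$, $z_i=\cG q_i$, $\tilde\rho_i=z_{i-1}-z_i$, and $w_i=\tilde\rho_i-\rho_i$.
\begin{enumerate}
\item[\rm(1)] We have $w_1=\gm-h+\sigma_1\cG\rho_1>0$ in $\Omega$, and $w_i=\sigma_i\cG\rho_i\ge0$ for $i\ge2$. Hence $\gm\ge z_1\ge\dots\ge z_n\ge0$ and $0\le\rho_i\le\tilde\rho_i\le\gm$.
\item[\rm(2)] If $i\ge2$ and $\phi\in H^2(\Omega)$ satisfies $\phi\ge0$ and $-\Delta\phi\ge0$, then
\[
\int_\Omega\phi\,(q_{i-1}-q_i)\,dx\ge\sigma_i\int_\Omega\phi\rho_i\,dx.
\]
In particular, $Q_1>\dots>Q_n$ if $Q_n>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $-\Delta w_i=\sigma_i\rho_i$, the boundary conditions, and $\rho_1\not\equiv0$. For $i\ge2$, the nonnegative function $\rho_i\in H^2(\Omega)\cap H^1_0(\Omega)$ has $\partial_\nu\rho_i\le0$; cf.\ \cite[Lemma 2.2]{KL1}. Green's formula then gives $\int_\Omega\phi(-\Delta\rho_i)\,dx\ge0$, which is Part (2).
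\end{proof}

We next introduce a one-dimensional version of the problem without loss terms. The measures below play the role of the reaction rates $q_i$.

\begin{definition}
A profile consists of an ambient state $\bar y\in\R^n$ and finite nonnegative measures $\mu_1,\dots,\mu_n$ with compact supports in $[0,\infty)$ such that $Y_i>0$ on $\supp\mu_i$, where
\[
Y_i=\bar y_i+Z_{i-1}-Z_i,\qquad Z_0=0,\qquad Z_i(t)=\int\min\{t,\xi\}\,d\mu_i(\xi)\quad(t\ge0).
\]
Its fluxes and free amounts are $Q_i[\mu]=\int d\mu_i$ and $m_i[\mu]=\int Y_i^{-1}\,d\mu_i$.
\end{definition}

Thus $Y$ is characterized by $Y(0)=\bar y$, $Y'=0$ for large $t$, and $(Y_1+\dots+Y_i)''=\mu_i$ on $(0,\infty)$. An atom at $t=0$ represents enzyme that is exposed to the ambient state.

\begin{proposition}
\label{p:realize}
Let a profile with fluxes $Q_i=Q_i[\mu]$ be given. Assume that $\bar y=(\gm,0,\dots,0)$ for boundary supply, and that $\bar y=(g_0-Q_1/\sigma_1,\,(Q_1-Q_2)/\sigma_2)$ for bulk supply. Then there are bounded arrangements $u^k\ge0$ whose fluxes equal $Q_i$ and whose free amounts converge to $m_i[\mu]$. For boundary supply, if moreover $m_i[\mu]+\kappa_iQ_i\le M_i$ for all $i$, then $\sup_\cE J\ge Q_n$.
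\end{proposition}

\begin{proof}
Convolution of the $\mu_i$ with a mollifier supported in $(\ve,2\ve)$ preserves $Q_i$ and changes $Z_i$ by at most $2\ve Q_i$. It therefore changes $m_i[\mu]$ by $o(1)$ as $\ve\to0$. By a diagonal argument, we may assume that $d\mu_i=\varphi_i\,dt$ with $\varphi_i\in C_c^\infty((t_0,\infty))$ for some $t_0>0$.

We shall choose a function $H\ge0$ such that
\begin{equation}
\label{coarea}
\int_\Omega\varphi(H)|\nabla H|^2\,dx=\int_0^\infty\varphi\,dt\qquad\forall\varphi\in C_c((t_0,\infty)).
\end{equation}
We then set $q_i=\varphi_i(H)|\nabla H|^2$, and let $\rho_i$ solve the linear equation $-\Delta\rho_i+\sigma_i\rho_i=q_{i-1}-q_i$ with \eqref{BS} or \eqref{VS}. We claim that, along a sequence of choices of $H$,
\begin{equation}
\label{close}
\sup_{\{H\ge t_0\}}|\rho_i-Y_i(H)|\to0.
\end{equation}

{\it Step 1: Boundary supply.} Let $H$ be the Dirichlet Green function of $\Omega$ with pole $x_k$, where $x_k\to x_*\in\Gamma$. Its flux through each regular level set is $1$, so the coarea formula gives \eqref{coarea}. The Green function is continuous off the diagonal of $\overline\Omega\times\overline\Omega$ and vanishes when the pole is on $\partial\Omega$. Hence the sets $\{H\ge t_0\}$ shrink to $x_*$. The function $Z_i(H)$ is constant near $x_k$, vanishes on $\partial\Omega$, and satisfies $-\Delta Z_i(H)=q_i$. Therefore $w_i=Y_i(H)-\rho_i$ solves
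\[
-\Delta w_i+\sigma_iw_i=\sigma_iY_i(H),
\]
with boundary values $\gm-g$ if $i=1$ and $0$ otherwise. These functions are bounded in $H^2(\Omega)$, hence equicontinuous, and they vanish at $x_*$. This proves \eqref{close}.

{\it Step 2: Bulk supply.} Let $x_1,\dots,x_K$ be the centers of the closed cubes of a grid of mesh $2\ve$ that lie in $\Omega$, so that $8\ve^3K\to1$ as $\ve\to0$. In each ball $B_\ve(x_j)$, set
\[
H=\frac1{4\pi K|x-x_j|},\qquad\chi=\frac3{4\pi K\ve^3},\qquad
\zeta_i=Z_i(H)+Q_i\frac{|x-x_j|^2-3\ve^2}{8\pi K\ve^3},
\]
and let these functions vanish outside the balls. For small $\ve$, we have $H<t_0$ and $Z_i(H)=Q_iH$ near each sphere $\partial B_\ve(x_j)$. Thus \eqref{coarea} holds, $\zeta_i$ and $\nabla\zeta_i$ vanish on the spheres, and $-\Delta\zeta_i=q_i-Q_i\chi$ in $\Omega$. The functions $w_1=\bar y_1-\zeta_1-\rho_1$ and $w_2=\bar y_2+\zeta_1-\zeta_2-\rho_2$ have zero Neumann data and solve
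\begin{align*}
-\Delta w_1+\sigma_1w_1&=Q_1(\chi-1)-\sigma_1\zeta_1,\\
-\Delta w_2+\sigma_2w_2&=(Q_1-Q_2)(1-\chi)+\sigma_2(\zeta_1-\zeta_2).
\end{align*}
Since $\chi\rightharpoonup1$ and $\zeta_i\to0$ in $L^2(\Omega)$, we get $w_i\rightharpoonup0$ in $H^2(\Omega)$, and hence $w_i\to0$ uniformly. As $\zeta_i-Z_i(H)=O(\ve^2)$, this proves \eqref{close}.

{\it Step 3: The enzymes.} By \eqref{close}, $\rho_i$ is eventually bounded below by a positive constant on $\supp q_i$. Thus $q_i=0$ on $\{\rho_i<0\}$, and testing with the negative part shows that $\rho_i\ge0$. Set $u_i=q_i/f_i(\rho_i)$ on $\supp q_i$ and $u_i=0$ elsewhere. Then $\rho$ is the solution of \eqref{PDE} for $u$. By \eqref{coarea} and \eqref{close}, the fluxes are $Q_i$ and the free amounts $\int q_i/\rho_i\,dx$ tend to $m_i[\mu]$.

Finally, replacing every $Z_i(t)$ by $Z_i(\lambda t)$ with $0<\lambda<1$ multiplies all fluxes and free amounts of the profile by $\lambda$. Under the last hypothesis of the proposition, the resulting arrangements eventually belong to $\cE$. Hence $\sup_\cE J\ge\lambda Q_n$ for every $\lambda<1$.
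\end{proof}

\section{Core--Halo Profiles and Their Calibration}
\label{s:Calib}

From here through section~\ref{s:Structure}, $n=2$. Define
\[
L(\theta)=1+\max\Big\{0,\log\frac1{2\theta}\Big\}\qquad(0<\theta<1).
\]
We fix parameters $r,s,P>0$ and $\theta\in(0,1)$. The pair $(r,s)$ will be the concentrations in the core, $P$ the first flux in the core, and $\theta$ the ratio of the two total fluxes. Set
\begin{gather*}
r'=\frac r{\min\{1,2\theta\}},\qquad s'=s\min\{1,2(1-\theta)\},\qquad\ell=-\log\big(2\min\{\theta,1-\theta\}\big),\\
\omega=\max\{1,2(1-\theta)\},\qquad c=rL(\theta)+2sL(1-\theta),\\
\Lambda(y)=\omega\Big(y_1+\frac{y_2}{1-\theta}\Big)-c,\qquad V=\{y\in\R^2:y_1\ge r',\ y_2\le s'\}.
\end{gather*}
We define a curve $\gamma=(\gamma_1,\gamma_2)$ on $[0,\tau_0]$ by
\[
\begin{aligned}
&\gamma_1=r+P\tau,&&\gamma_2=se^{-P\tau/(2s)},&&\tau_0=2s\ell/P&&\text{if }\theta\ge1/2,\\
&\gamma_1=re^{P\tau/r},&&\gamma_2=r+s+P\tau/2-\gamma_1,&&\tau_0=r\ell/P&&\text{if }\theta<1/2,
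\end{aligned}
\]
and continue it for $\tau\ge\tau_0$ with the constant velocity
\[
\gamma'(\tau_0)=\frac P{\min\{1,2\theta\}}\,(1,\theta-1).
\]
The point $\gamma(\tau_0)$ is $(r+2s\ell,s')$ in the first case and $(r',r+s+r\ell/2-r')$ in the second. In both cases $\Lambda(\gamma(\tau))=0$ for $\tau\ge\tau_0$. Consequently, every $\bar y\in V$ with $\Lambda(\bar y)=0$ equals $\gamma(T)$ for some $T\ge\tau_0$.

The {\it core--halo profile} with such an ambient state $\bar y$ is given by $Y(t)=\gamma(\max\{T-t,0\})$. Let $\chi_0$ be the characteristic function of $(T-\tau_0,T)$. Differentiating twice, we find
\begin{equation}
\label{mu}
\begin{aligned}
&\mu_1=P\delta_T,&&\mu_2=\frac P2\delta_T+\Big(\frac P{2s}\Big)^2Y_2\chi_0\,dt&&\text{if }\theta\ge1/2,\\
&\mu_1=P\delta_T+\Big(\frac Pr\Big)^2Y_1\chi_0\,dt,&&\mu_2=\frac P2\delta_T&&\text{if }\theta<1/2.
\end{aligned}
\end{equation}
The atoms form the core and the rest is the halo. The free enzyme in the halo has constant density in $t$, like the profiles computed in \cite{Buchner1}. In Step 2 of the proof of Proposition~\ref{p:realize}, this corresponds to a density proportional to $|x-x_j|^{-4}$ on a spherical shell. Integration of \eqref{mu} gives
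\begin{equation}
\label{values}
Q_1[\mu]=\frac P{\min\{1,2\theta\}},\quad Q_2[\mu]=\theta Q_1[\mu],\quad
m_1[\mu]=\frac{PL(\theta)}r,\quad m_2[\mu]=\frac{PL(1-\theta)}{2s}.
\end{equation}

We now construct the calibration. Define the continuous, nonincreasing functions
\[
a(\xi)=\frac r{\min\{\max\{\xi,r\},r'\}},\qquad b(\xi)=\frac s{\min\{\max\{\xi,s'\},s\}}\qquad(\xi\in\R).
\]
Then $0<a\le1\le b$. Moreover, $a\equiv1$ if $\theta\ge1/2$, and $b\equiv1$ if $\theta\le1/2$. For $y\in\R^2$, set
\begin{equation}
\label{Psi}
\begin{aligned}
\Psi_1(y)&=r-\int_r^{y_1}a^2\,d\xi+4\int_s^{y_2}(b^2-b)\,d\xi,\\
\Psi_2(y)&=4s-4\int_s^{y_2}b^2\,d\xi-4\int_r^{y_1}(1-a)\,d\xi,\\
N(y)&=\int_r^{y_1}(2-a)\,d\xi+2\int_s^{y_2}b\,d\xi.
\end{aligned}
\end{equation}
These functions are $C^1$ and Lipschitz. With any $C^1$-map $\Psi:\R^2\to\R^2$ we associate the quadratic form
\[
\cB_\Psi(y;\eta)=-\big(D\Psi(y)\eta\big)\cdot(\eta_1,\eta_1+\eta_2)\qquad(\eta\in\R^2).
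\]

\begin{lemma}
\label{l:calib}
The functions \eqref{Psi} have the following properties.
\begin{enumerate}
\item[\rm(1)] Let $d_1(y)=r^2/y_1-\Psi_1(y)$ for $y_1>0$ and $d_2(y)=4s^2/y_2-\Psi_2(y)$ for $y_2>0$. Then $d_i\ge0$, and $d_i\to\infty$ as $y_i\to0$ or $y_i\to\infty$, uniformly in the other variable. If $d_1(y)=0$, then $r\le y_1\le r'$. If $d_2(y)=0$, then $s'\le y_2\le s$, and the converse holds when $\theta\ge1/2$.
\item[\rm(2)] We have $\cB_\Psi(y;\eta)=(\nabla N(y)\cdot\eta)^2$ for all $y,\eta\in\R^2$, and $N(\gamma(\tau))=0$ for all $\tau\ge0$.
\item[\rm(3)] Let $Q=(Q_1[\mu],Q_2[\mu])$ be given by \eqref{values}. Then $\Psi\cdot Q$ is convex and
\begin{equation}
\label{tangent}
\Psi(y)\cdot Q\ge P\,[c-\Lambda(y)]\qquad\forall y\in\R^2,
\end{equation}
with equality on $V$. If $\theta\ge1/2$, then $\Psi_2$ is convex as well.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have
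\begin{align*}
d_1(y)&=\int_r^{y_1}\Big(a^2-\frac{r^2}{\xi^2}\Big)d\xi+4\int_{y_2}^s(b^2-b)\,d\xi,\\
d_2(y)&=4\int_s^{y_2}\Big(b^2-\frac{s^2}{\xi^2}\Big)d\xi+4\int_r^{y_1}(1-a)\,d\xi.
\end{align*}
The first integrand in $d_1$ is negative on $(0,r)$, zero on $[r,r']$, and positive on $(r',\infty)$. The same is true for $d_2$ with the interval $[s',s]$. The second integrals are nonnegative, since $b=1$ on $[s,\infty)$ and $a=1$ on $(-\infty,r]$. All the assertions follow.

(2) Write $a=a(y_1)$ and $b=b(y_2)$. Then
\begin{align*}
\cB_\Psi(y;\eta)&=\big[a^2\eta_1-4(b^2-b)\eta_2\big]\eta_1+\big[4(1-a)\eta_1+4b^2\eta_2\big](\eta_1+\eta_2)\\
&=\big[(2-a)\eta_1+2b\eta_2\big]^2-4(1-a)(b-1)\eta_1\eta_2,
\end{align*}
and $(1-a)(b-1)=0$. Along the curve, $\gamma'=(P,-P/(2b))$ if $\theta\ge1/2$ and $\gamma'=(P/a,P/2-P/a)$ otherwise. Hence $\nabla N(\gamma)\cdot\gamma'=0$, while $N(\gamma(0))=0$.

(3) The partial derivatives of $\Psi\cdot Q$ are
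\[
-Q_1\big[(a(y_1)-2\theta)^2+4\theta(1-\theta)\big]\qquad\text{and}\qquad4Q_1\big[(1-\theta)b(y_2)^2-b(y_2)\big].
\]
If $a$ is not constant, it decreases from $1$ to $2\theta$. If $b$ is not constant, it decreases from $1/(2(1-\theta))$ to $1$. So each derivative is a nondecreasing function of its own variable, and $\Psi\cdot Q$ is convex. On $V$ its gradient equals $-P\nabla\Lambda$. At the corner $(r',s')$ of $V$, both sides of \eqref{tangent} equal $P(r+2s+4s\ell)$ if $\theta\ge1/2$, and $P(3r+2r\ell+2s-2r')$ otherwise. Thus equality holds on $V$, and convexity gives \eqref{tangent}. If $\theta\ge1/2$, then $\Psi_2$ depends only on $y_2$ and its derivative $-4b^2$ is nondecreasing.
\end{proof}

\section{Maximal Flux and Non-Existence of Maximizers for Boundary Supply}
\label{s:Boundary}

On the open set $\cD=\{Q\in\R^2:0<Q_2<Q_1,\ \kappa_1Q_1<M_1,\ \kappa_2Q_2<M_2\}$, define
\[
\Phi(Q)=\frac{Q_2}{\max\{\theta,1-\theta\}}\left[\frac{L(\theta)^2}{M_1-\kappa_1Q_1}+\frac{L(1-\theta)^2}{M_2-\kappa_2Q_2}\right],\qquad\theta=\frac{Q_2}{Q_1}.
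\]

\begin{theorem}
\label{t:boundary}
Consider boundary supply with $n=2$. If $u\in\cE$ and $J[u]>0$, then its fluxes satisfy $Q\in\cD$ and $\Phi(Q)<\gm$. Moreover,
\begin{equation}
\label{supJ}
\sup_\cE J=\max\{Q_2:\ Q\in\cD,\ \Phi(Q)\le\gm\},
\end{equation}
and $J$ has no maximizer in $\cE$. If $\kappa_1=\kappa_2=0$, then \eqref{linear} holds.
\end{theorem}

The upper bound comes from the next lemma. Here and below, $q_id_i$ is understood to be zero where $q_i=0$.

\begin{lemma}
\label{l:keyB}
Let $\bar y=(\gm,0)$. For all parameters $r,s,\theta$ and all $u\in L^2_+(\Omega)^2$, with the notation of Lemma~\ref{l:compare},
\begin{equation}
\label{keyB}
r^2m_1+4s^2m_2-\Psi(\bar y)\cdot Q\ge\int_\Omega\Big[|\nabla(N(\tilde\rho))|^2+q_1d_1(\tilde\rho)+q_2d_2(\tilde\rho)+\frac{r^2}{\gm^2}\,q_1w_1\Big]dx.
\end{equation}
\end{lemma}

\begin{proof}
We have $q_1=\Delta\tilde\rho_1$ and $q_2=\Delta(\tilde\rho_1+\tilde\rho_2)$, and $\Psi(\tilde\rho)-\Psi(\bar y)\in H^1_0(\Omega)^2$. Integration by parts and Lemma~\ref{l:calib}(2) give, with $q=(q_1,q_2)$,
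\[
\int_\Omega[\Psi(\tilde\rho)-\Psi(\bar y)]\cdot q\,dx=\sum_{j=1}^3\int_\Omega\cB_\Psi(\tilde\rho;\partial_j\tilde\rho)\,dx=\int_\Omega|\nabla(N(\tilde\rho))|^2\,dx.
\]
By Lemma~\ref{l:compare}(1), $v_2\ge q_2/\tilde\rho_2$ on $\{q_2>0\}$, and $v_1-q_1/\tilde\rho_1=v_1w_1/\tilde\rho_1\ge q_1w_1/\gm^2$. Therefore
\[
r^2v_1+4s^2v_2\ge\Psi(\tilde\rho)\cdot q+q_1d_1(\tilde\rho)+q_2d_2(\tilde\rho)+r^2q_1w_1/\gm^2.
\]
Integrating this inequality yields \eqref{keyB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:boundary}]
With each $Q\in\cD$ we associate the parameters
\begin{equation}
\label{paramB}
\theta=\frac{Q_2}{Q_1},\quad P=\min\{Q_1,2Q_2\},\quad r=\frac{PL(\theta)}{M_1-\kappa_1Q_1},\quad s=\frac{PL(1-\theta)}{2(M_2-\kappa_2Q_2)}.
\end{equation}
The fluxes in \eqref{values} are then $Q_i$, and the free amounts are $M_i-\kappa_iQ_i$. Since $P/\omega=Q_2/\max\{\theta,1-\theta\}$, we also have, with $\bar y=(\gm,0)$,
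\begin{equation}
\label{idB}
r^2(M_1-\kappa_1Q_1)+4s^2(M_2-\kappa_2Q_2)=Pc,\qquad\Lambda(\bar y)=\omega\,[\gm-\Phi(Q)].
\end{equation}

{\it Step 1: The upper bound.} Let $u\in\cE$ with $J[u]>0$. By Lemma~\ref{l:compare}(2) and \eqref{Qm}, $Q_1>Q_2>0$ and $0<m_i\le M_i-\kappa_iQ_i$. Hence $Q\in\cD$. The right-hand side of \eqref{keyB} is positive because $w_1>0$. With the parameters \eqref{paramB}, it follows from \eqref{idB} and \eqref{tangent} that
\[
Pc\ge r^2m_1+4s^2m_2>\Psi(\bar y)\cdot Q\ge Pc-P\Lambda(\bar y).
\]
Thus $\Lambda(\bar y)>0$, that is, $\Phi(Q)<\gm$.

{\it Step 2: The finite-dimensional problem.} For small $\ve>0$, the set of all $Q\in\cD$ with $\Phi(Q)\le\gm$ and $Q_2\ge\ve$ is not empty. On this set, $L(\theta)$ and $L(1-\theta)$ are bounded and $M_i-\kappa_iQ_i\ge\ve/\gm$. The set is therefore compact, and the maximum $J^*$ in \eqref{supJ} exists. If $\Phi(Q)<\gm$, then $Q_2$ can be increased, so $Q_2<J^*$. By Step 1, $J[u]<J^*$ for all $u\in\cE$.

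{\it Step 3: The lower bound.} Let $Q$ be a maximizer in \eqref{supJ}, with parameters \eqref{paramB}. Then $\Phi(Q)=\gm$, so $\Lambda(\bar y)=0$. We show that $\bar y\in V$, that is, $\gm\ge r'$. If $\theta\ge1/2$, then $\gm=c>r=r'$. If $\theta<1/2$, then by Step 2 the function
\[
\vartheta\mapsto Q_2\left[\frac{L(\vartheta)^2}{M_1-\kappa_1Q_2/\vartheta}+\frac1{M_2-\kappa_2Q_2}\right]-\gm(1-\vartheta)
\]
is nonnegative near $\theta$ and vanishes at $\theta$. Its derivative there is zero. Since $L'(\theta)=-1/\theta$ and the first denominator is nondecreasing in $\vartheta$, we obtain
\[
\gm\ge\frac{2Q_2L(\theta)}{\theta(M_1-\kappa_1Q_1)}=\frac r\theta=2r'.
\]
Hence the core--halo profile with ambient state $\bar y$ exists. It satisfies $Q_i[\mu]=Q_i$ and $m_i[\mu]+\kappa_iQ_i=M_i$. Proposition~\ref{p:realize} gives $\sup_\cE J\ge J^*$.

Finally, let $\kappa_1=\kappa_2=0$. We have $\max\{\theta,1-\theta\}=1-\frac12e^{-\ell}$, and the numbers $L(\theta)$ and $L(1-\theta)$ are $1$ and $1+\ell$ in some order. For each $\ell$, the larger flux results from dividing $(1+\ell)^2$ by the larger budget. This proves \eqref{linear}.
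\end{proof}

\begin{remark}
If $M_1=M_2$, then $2-e^{-\ell}\le1+\ell$ shows that the maximum in \eqref{linear} is attained only at $\ell=0$, so there is no halo. If $M_1\ne M_2$, the logarithmic derivative of the quotient at $\ell=0$ is $|M_1-M_2|/(M_1+M_2)>0$, so a halo is present.
\end{remark}

\section{Minimal Enzyme Amount and the Clustering Transition for Bulk Supply}
\label{s:Bulk}

For bulk supply it is convenient to prescribe the product flux $J_0\in(0,\sigma_1g_0)$ and to consider
\begin{equation}
\label{cM}
\cM(J_0)=\inf\Big\{\int_\Omega(u_1+u_2)\,dx:\ u\in L^2_+(\Omega)^2,\ J[u]=J_0\Big\}.
\end{equation}
If $J[u]=J_0$, integration of \eqref{PDE} shows that the mean values of $\rho_1$ and $\rho_2$ are
\begin{equation}
\label{means}
\bar\rho_1=g_0-\frac{Q_1}{\sigma_1},\qquad\bar\rho_2=\frac{Q_1-J_0}{\sigma_2}.
\end{equation}
Both are positive, so $J_0<Q_1<\sigma_1g_0$. We regard $\bar\rho$ as a function of $Q_1$, and define $W$ on $I=(J_0,2J_0]\cap(0,\sigma_1g_0)$ by
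\begin{equation}
\label{W}
W(Q_1)=
\begin{cases}
\dfrac{Q_1}{\bar\rho_1}+\dfrac{J_0}{\bar\rho_2}&\text{if }\bar\rho_1\le2\bar\rho_2,\\[4mm]
\dfrac{Q_1(2+\ell)^2}{\bar\rho_1+2e^\ell\bar\rho_2}+\dfrac{J_0-(1-\frac12e^{-\ell})Q_1}{\bar\rho_2}&\text{if }\bar\rho_1>2\bar\rho_2.
\end{cases}
\end{equation}
In the second line, $\ell\ge0$ is the largest number such that
\begin{equation}
\label{ell}
\big(1-\tfrac12e^{-\ell}\big)Q_1\le J_0\qquad\text{and}\qquad2(1+\ell)e^\ell\bar\rho_2\le\bar\rho_1.
\end{equation}
The first line of \eqref{W} is the free amount in a uniform mixture. The two terms in the second line are the free amounts inside and outside the clusters. The function $W$ is continuous, since both lines agree when $\bar\rho_1=2\bar\rho_2$. As $Q_1\to J_0$, we have $\ell\to\infty$ and $W\ge Q_1(2+\ell)^2/(2\bar\rho_1)\to\infty$. If $\sigma_1g_0\le2J_0$, then also $W\to\infty$ as $Q_1\to\sigma_1g_0$. Hence the minimum in the following theorem exists.

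\begin{theorem}
\label{t:bulk}
Consider bulk supply with $\sigma_2\ge\sigma_1$, and let $0<J_0<\sigma_1g_0$.
\begin{enumerate}
\item[\rm(1)] We have
\begin{equation}
\label{minW}
\cM(J_0)=\min_{Q_1\in I}\,[W(Q_1)+\kappa_1Q_1]+\kappa_2J_0.
\end{equation}
\item[\rm(2)] The infimum \eqref{cM} is attained if and only if
\begin{equation}
\label{threshold}
\frac{J_0}{\sigma_2}\ge\frac{g_0}4+\kappa_1\Big(\frac{\sigma_1g_0-J_0}{2\sigma_1+\sigma_2}\Big)^2.
\end{equation}
In that case the minimizer is unique and constant in $\Omega$.
\end{enumerate}
\end{theorem}

We need a counterpart of Lemma~\ref{l:keyB} that accounts for the loss terms.

\begin{lemma}
\label{l:keyV}
Assume $\sigma_2\ge\sigma_1$. Let $r,\beta>0$, and let $\Psi\in C^1(\R^2;\R^2)$ satisfy $\cB_\Psi\ge0$, $\partial_1\Psi_2=0$, $\partial_2\Psi_2\le-\beta$, and $d_i(y):=r^2/y_i-\Psi_i(y)\ge0$ for $y_i>0$. If $u\in L^2_+(\Omega)^2$ and $J[u]>0$, then
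\begin{equation}
\label{keyV}
r^2(m_1+m_2)\ge\int_\Omega\Psi(\rho)\cdot Q\,dx+R[u],
\end{equation}
where
\[
R[u]=\int_\Omega\Big[q_1d_1(\rho)+q_2d_2(\rho)+\sum_{j=1}^3\cB_\Psi(\rho;\partial_j\rho)+\beta(\sigma_2-\sigma_1)(\rho_2-\bar\rho_2)^2\Big]dx\ge0.
\]
If $R[u]=0$ and $d_1$ vanishes only where $y_1=r$, then $\rho_1\equiv r$ and $u$ is constant.
\end{lemma}

\begin{proof}
With $\eta=\rho-\bar\rho$, the equations read
\begin{align*}
q_1&=\Delta\rho_1+Q_1-\sigma_1\eta_1,\\
q_2&=\Delta(\rho_1+\rho_2)+Q_2-\sigma_1(\eta_1+\eta_2)-(\sigma_2-\sigma_1)\eta_2.
\end{align*}
Multiply them by $\Psi_1(\rho)$ and $\Psi_2(\rho)$, add, and integrate. The Laplacians give the terms $\cB_\Psi(\rho;\partial_j\rho)$. Since $\eta$ has mean zero, we may replace $\Psi(\rho)$ by $\Psi(\rho)-\Psi(\bar\rho)$ in the terms containing $\eta$. We have
\[
-[\Psi(\rho)-\Psi(\bar\rho)]\cdot(\eta_1,\eta_1+\eta_2)=\int_0^1\cB_\Psi(\bar\rho+t\eta;\eta)\,dt\ge0
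\]
and $-[\Psi_2(\rho)-\Psi_2(\bar\rho)]\eta_2\ge\beta\eta_2^2$. Together with $r^2v_i\ge q_i\Psi_i(\rho)+q_id_i(\rho)$, these prove \eqref{keyV}.

Under the last hypothesis, $\rho_1=r$ a.e.\ on $\{q_1>0\}$. Since $\rho_1\in H^2(\Omega)$, we have $\Delta\rho_1=0$ a.e.\ on this set. Elsewhere $\Delta\rho_1=\sigma_1(\rho_1-g_0)\le0$. As $\int_\Omega\Delta\rho_1\,dx=0$, the function $\rho_1$ is harmonic with zero Neumann data. Hence $\rho_1\equiv r$. Then $\cB_\Psi(\rho;\partial_j\rho)\ge\beta(\partial_j\rho_2)^2$, so $\rho_2$ is also a positive constant. By \eqref{PDE}, $u$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bulk}]
Throughout the proof, $J[u]=J_0$ and $m=m_1+m_2$. By \eqref{Qm}, the total amount of enzyme is $m+\kappa_1Q_1+\kappa_2J_0$.

{\it Step 1: Affine calibrations.} For $0<r\le2s$, let $\beta=r^2/s^2\le4$ and $\Psi(y)=(2r-y_1,\beta(2s-y_2))$. Then
\[
\cB_\Psi=\eta_1^2+\beta\eta_1\eta_2+\beta\eta_2^2\ge0,\qquad d_1=\frac{(y_1-r)^2}{y_1},\qquad d_2=\frac{\beta(y_2-s)^2}{y_2}.
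\]
Lemma~\ref{l:keyV} gives
\begin{equation}
\label{affine}
m\ge A(Q_1)+\frac{R[u]}{r^2},\qquad A(Q_1):=\frac{(2r-\bar\rho_1)Q_1}{r^2}+\frac{(2s-\bar\rho_2)J_0}{s^2}.
\end{equation}
By \eqref{means}, $A$ is a quadratic polynomial with leading coefficient $1/(\sigma_1r^2)$.

If $Q_1\in I$ and $\bar\rho_1\le2\bar\rho_2$, the choice $(r,s)=\bar\rho$ gives $m\ge W(Q_1)$. Equality holds for the constants $u_1=Q_1/f_1(\bar\rho_1)$ and $u_2=J_0/f_2(\bar\rho_2)$.

{\it Step 2: The case $Q_1\in I$ and $\bar\rho_1>2\bar\rho_2$.} With $\ell$ as in \eqref{ell}, take
\begin{equation}
\label{paramV}
\theta=1-\tfrac12e^{-\ell},\qquad P=Q_1,\qquad r=2s=\frac{\bar\rho_1+2e^\ell\bar\rho_2}{2+\ell},\qquad\lambda=J_0-\theta Q_1\ge0.
\end{equation}
Then $c=r(2+\ell)$ and $\Lambda(\bar\rho)=0$. The second inequality in \eqref{ell} is equivalent both to $\bar\rho_2\le s'$ and to $\bar\rho_1\ge r(1+\ell)$, and it is strict if $\ell=0$. Hence $\bar\rho\in V$ and $\bar\rho_1>r$. One of the inequalities \eqref{ell} is an equality, so $\lambda=0$ or $\bar\rho_2=s'$. In either case $\lambda d_2(\bar\rho)=0$ for the calibration \eqref{Psi}.

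Take the core--halo profile with ambient state $\bar\rho$, and add $\lambda\delta_0$ to $\mu_2$. By \eqref{values}, this profile has fluxes $Q=(Q_1,J_0)$ and total free amount
\[
\frac{Q_1(2+\ell)}r+\frac\lambda{\bar\rho_2}=W(Q_1).
\]
Proposition~\ref{p:realize} provides arrangements with these fluxes for which $m\to W(Q_1)$.

On the other hand, the calibration \eqref{Psi} satisfies the hypotheses of Lemma~\ref{l:keyV} with $\beta=4$. By Lemma~\ref{l:calib}(3), the function $\Psi\cdot Q=\Psi\cdot(Q_1,\theta Q_1)+\lambda\Psi_2$ is convex, and
\begin{equation}
\label{exactV}
\Psi(\bar\rho)\cdot Q=Pc+\frac{\lambda r^2}{\bar\rho_2}=r^2W(Q_1).
\end{equation}
For every $u$ with these fluxes, \eqref{keyV} and Jensen's inequality give $m\ge W(Q_1)+R[u]/r^2$. Since $\bar\rho_1>r$, the last assertion of Lemma~\ref{l:keyV} shows that $R[u]>0$. Thus $m>W(Q_1)$.

{\it Step 3: The case $Q_1>2J_0$.} Now $2J_0\in I$. Let $\hat\rho$ be the value of \eqref{means} at $2J_0$, so that $\hat\rho_2=J_0/\sigma_2$. In \eqref{affine}, take $(r,s)=\hat\rho$ if $\hat\rho_1\le2\hat\rho_2$, and $r=2s=\hat\rho_1/2+\hat\rho_2$ otherwise. In both cases $A(2J_0)=W(2J_0)$. Since $\sigma_2\ge\sigma_1$,
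\[
r^2A'(2J_0)=2r-\hat\rho_1+\frac{2J_0}{\sigma_1}-\frac{r^2J_0}{\sigma_2s^2}\ge2r-\hat\rho_1+\Big(2-\frac{r^2}{s^2}\Big)\hat\rho_2.
\]
The right-hand side is $(2s-r)(r+s)/s\ge0$ in the first case and $0$ in the second. Therefore
\begin{equation}
\label{half}
m\ge W(2J_0)+\frac{(Q_1-2J_0)^2}{\sigma_1r^2}.
\end{equation}
Steps 1--3 prove \eqref{minW}.

{\it Step 4: The threshold.} For $Q_1\in(J_0,\sigma_1g_0)$, the constant arrangement with fluxes $(Q_1,J_0)$ has total amount $U(Q_1)+\kappa_2J_0$, where
\[
U(Q_1)=\frac{Q_1}{\bar\rho_1}+\frac{J_0}{\bar\rho_2}+\kappa_1Q_1,\qquad
U'(Q_1)=\frac{g_0}{\bar\rho_1^2}-\frac{J_0}{\sigma_2\bar\rho_2^2}+\kappa_1.
\]
The derivative increases strictly from $-\infty$ to $\infty$, so $U$ has a unique minimizer $Q_1^\circ$. The function $\bar\rho_1-2\bar\rho_2$ decreases in $Q_1$ and vanishes at the point where $\bar\rho_2=(\sigma_1g_0-J_0)/(2\sigma_1+\sigma_2)$. Condition \eqref{threshold} says that $U'\le0$ at this point. It is therefore equivalent to $\bar\rho_1\le2\bar\rho_2$ at $Q_1^\circ$.

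Suppose $u$ is a minimizer in \eqref{cM}. The strict inequalities in Steps 2 and 3 force $Q_1\in I$ and $\bar\rho_1\le2\bar\rho_2$. By Step 1, $U(Q_1)\le m+\kappa_1Q_1\le U(Q_1^\circ)$. Hence $Q_1=Q_1^\circ$, and \eqref{threshold} holds.

Conversely, assume \eqref{threshold}, and use \eqref{affine} with $(r,s)=\bar\rho(Q_1^\circ)$. Since $1/y$ lies above its tangent lines, $A(Q_1)+\kappa_1Q_1\le U(Q_1)$, with equality at $Q_1^\circ$. Both sides thus have derivative zero at $Q_1^\circ$, and every $u$ satisfies
\[
m+\kappa_1Q_1\ge U(Q_1^\circ)+\frac{(Q_1-Q_1^\circ)^2}{\sigma_1r^2}+\frac{R[u]}{r^2}.
\]
The constant arrangement with first flux $Q_1^\circ$ is therefore a minimizer. By Lemma~\ref{l:keyV}, it is the only one.
\end{proof}

For linear kinetics and a limited budget, the result has a closed form.

\begin{corollary}
\label{c:bulk}
Consider bulk supply with $\kappa_1=\kappa_2=0$ and $\delta:=1/\sigma_1-1/\sigma_2\ge0$. For every $M>0$,
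\begin{equation}
\label{closed}
\sup\Big\{J[u]:u\in L^2_+(\Omega)^2,\ \int_\Omega(u_1+u_2)\,dx\le M\Big\}\le g_0\max_{\ell\ge0}\frac{1-\frac12e^{-\ell}}{\delta+(2+\ell)^2/M},
\end{equation}
with equality if $M\le2\sigma_2$.
\end{corollary}

\begin{proof}
Let $u$ be admissible with $J_0=J[u]>0$, and let $\theta=J_0/Q_1$. By \eqref{means},
\[
\bar\rho_1+\frac{\bar\rho_2}{1-\theta}=g_0-\delta Q_1.
\]
If $\theta=1-\frac12e^{-\ell}\ge1/2$, use \eqref{Psi} with $P=Q_1$ and $r=2s=Q_1(2+\ell)/M$, so that $Pc=r^2M$. Then \eqref{keyV} and \eqref{tangent} give $\Lambda(\bar\rho)\ge0$. This reads $g_0-\delta Q_1\ge Q_1(2+\ell)^2/M$, which is the required bound on $J_0=\theta Q_1$. If $\theta<1/2$, then \eqref{half} and \eqref{W} give
\[
M\ge W(2J_0)\ge\frac{8J_0}{\hat\rho_1+2\hat\rho_2}=\frac{8J_0}{g_0-2\delta J_0},
\]
which is the bound with $\ell=0$.

Now let $\ell\ge0$ and $0<M'<M\le2\sigma_2$. Set $Q_1=g_0/[\delta+(2+\ell)^2/M']$, $J_0=(1-\frac12e^{-\ell})Q_1$, and $r=Q_1(2+\ell)/M'$. Then $2e^\ell\bar\rho_2=Q_1/\sigma_2<r$ and $\bar\rho_1=r(2+\ell)-Q_1/\sigma_2>r(1+\ell)$. So $Q_1\in I$, the number defined by \eqref{ell} is $\ell$, and $W(Q_1)=M'$. By \eqref{minW}, the flux $J_0$ can be produced within the budget $M$. Letting $M'\to M$ gives equality in \eqref{closed}.
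\end{proof}

For example, if $\sigma_2=100\sigma_1$ and $M=16\sigma_1$, the optimal yield $J/(\sigma_1g_0)$ is about $0.53$, whereas the best uniform mixture yields less than $0.09$.

\section{The Structure of Optimizing Sequences}
\label{s:Structure}

We describe an optimizing sequence by the concentrations to which its enzymes are exposed. We make no claim about the geometric shape or the number of its clusters.

\begin{theorem}
\label{t:structure}
Let $n=2$, and let $u^k$, with concentrations $\rho^k$ and fluxes $Q^k$, be either
\begin{enumerate}
\item[\rm(a)] a maximizing sequence for $J$ on $\cE$, with boundary supply; or
\item[\rm(b)] a minimizing sequence for \eqref{cM}, with bulk supply, where $\sigma_2>\sigma_1$ and \eqref{threshold} fails.
\end{enumerate}
Along a subsequence, $Q^k\to Q$, where $Q$ is a maximizer in \eqref{supJ} in case {\rm(a)}, and $Q_1$ is a minimizer in \eqref{minW} with $\bar\rho_1>2\bar\rho_2$ in case {\rm(b)}. Let $\mu$ and $Y$ be the core--halo profile associated with $Q$ in the proof of Theorem~\ref{t:boundary} or Theorem~\ref{t:bulk}, including the atom $\lambda\delta_0$ in case {\rm(b)}. Then, for $i=1,2$ and every bounded continuous $\phi:\R^2\to\R$,
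\begin{equation}
\label{law}
\int_\Omega\phi(\rho^k)\,u_i^k\,dx\to\int\frac{\phi(Y)}{f_i(Y_i)}\,d\mu_i.
\end{equation}
Moreover, in case {\rm(a)} the amount of each enzyme outside any neighborhood of $\Gamma$ tends to $0$, and in case {\rm(b)} $\rho^k\to\bar\rho$ in $L^2(\Omega)$.
\end{theorem}

By \eqref{mu}, the amounts $P/f_1(r)$ and $P/(2f_2(s))$ of the two enzymes see the same concentrations $(r,s)$ in the limit, and all the remaining enzyme is of one kind. In case (b) we have $(r,s)\ne\bar\rho$. Hence, for small $\ve>0$, the sets $\{|\rho^k-(r,s)|<\ve\}$ have vanishing volume, while they contain asymptotically all of the first enzyme and a positive fraction of the second.

\begin{proof}
Let $y^k=\tilde\rho^k$ in case (a) and $y^k=\rho^k$ in case (b). Subsequences are not relabeled.

{\it Step 1: The remainders vanish.} We show that $Q^k\to Q$ as stated. We also show that $y^k$ is bounded in $H^1(\Omega)$ and that, for the calibration \eqref{Psi} associated with $Q$,
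\begin{equation}
\label{small}
\int_\Omega q_i^kd_i(y^k)\,dx\to0\qquad\text{and}\qquad N(y^k)\to0\quad\text{in }H^1(\Omega).
\end{equation}
Note that the ambient state $\bar y$ of the profile lies on $\gamma$, so $N(\bar y)=0$.

In case (a), the compactness in Step 2 of the proof of Theorem~\ref{t:boundary} gives $Q^k\to Q$. By \eqref{idB} and $\Psi(\bar y)\cdot Q=Pc$, the left-hand side of \eqref{keyB} for $u^k$ has upper limit at most $0$. Since $N(y^k)\in H^1_0(\Omega)$, this gives \eqref{small}, and also
\begin{equation}
\label{qw}
\int_\Omega q_1^kw_1^k\,dx\to0.
\end{equation}
The bound in $H^1(\Omega)$ follows from $\int_\Omega|\nabla z_i^k|^2\,dx=\int_\Omega z_i^kq_i^k\,dx\le\gm Q_i^k$.

In case (b), Steps 1--3 of the proof of Theorem~\ref{t:bulk}, in particular \eqref{half}, show that $Q_1^k$ tends to a minimizer $Q_1$ in \eqref{minW} and that $m_1^k+m_2^k\to W(Q_1)$. We have $\bar\rho_1>2\bar\rho_2$ at $Q_1$, since otherwise a constant would attain the infimum. As $\Psi$ is Lipschitz and $\rho^k$ is bounded in $L^1(\Omega)$, Jensen's inequality and \eqref{exactV} give
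\[
\int_\Omega\Psi(\rho^k)\cdot Q^k\,dx=\int_\Omega\Psi(\rho^k)\cdot Q\,dx+o(1)\ge r^2W(Q_1)+o(1).
\]
By \eqref{keyV}, $R[u^k]\to0$. This gives the first limit in \eqref{small}, as well as $\nabla(N(\rho^k))\to0$ and $\rho_2^k\to\bar\rho_2$ in $L^2(\Omega)$. Since $a\equiv1$, we have $\rho_1^k=N(\rho^k)+r-2\int_s^{\rho_2^k}b\,d\xi$. By Poincar\'e's inequality and the convergence of the means, $\rho^k\to\bar\rho=\bar y$ in $L^2(\Omega)$. The second limit in \eqref{small} follows. Testing the first equation with $\rho_1^k$ bounds $\nabla\rho_1^k$ in $L^2(\Omega)$, and $2b(\rho_2^k)\nabla\rho_2^k=\nabla(N(\rho^k))-\nabla\rho_1^k$ then bounds $\nabla\rho_2^k$.

{\it Step 2: The supports of the limit distributions.} Let $\zeta=|N|$, or let $\zeta:\R^2\to\R$ be $C^1$ and Lipschitz with $\zeta(\bar y)=0$. Then
\begin{equation}
\label{parts}
\begin{aligned}
\int_\Omega\zeta(y^k)q_1^k\,dx&=-\int_\Omega\nabla(\zeta(y^k))\cdot\nabla y_1^k\,dx+o(1),\\
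\int_\Omega\zeta(y^k)q_2^k\,dx&=-\int_\Omega\nabla(\zeta(y^k))\cdot\nabla(y_1^k+y_2^k)\,dx+o(1).
\end{aligned}
\end{equation}
In case (a) there is no error term. In case (b) the lower-order terms of the equations are bounded in $L^2(\Omega)$, while $\zeta(y^k)\to0$ in $L^2(\Omega)$.

Let $\pi_i^k$ be the image of the measure $q_i^k\,dx$ under $y^k$. It is carried by $\{y_i>0\}$. By \eqref{small} and \eqref{parts} with $\zeta=|N|$, we have $\int(d_i+|N|)\,d\pi_i^k\to0$. By Lemma~\ref{l:calib}(1) and $\partial_1N,\partial_2N\ge1$, the function $d_i+|N|$ has compact sublevel sets in $\{y_i>0\}$. Thus $\pi_i^k$ converges, against bounded continuous functions, to a measure $\pi_i$ of mass $Q_i$ carried by $\{d_i=N=0\}$. If $\theta\ge1/2$, it follows that $\pi_1=Q_1\delta_{(r,s)}$ and that $\pi_2$ is carried by the arc $\gamma([0,\tau_0])$. If $\theta<1/2$, the same holds with the indices exchanged.

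{\it Step 3: The halo.} Suppose $\theta\ge1/2$. Let $\zeta_2$ be any $C^1$, Lipschitz function of $y_2$ that vanishes at $\bar y_2$. Define the function $\zeta_1$ of $y_2$ by $\zeta_1(\bar y_2)=0$ and $\zeta_1'=(1/(2b)-1)\zeta_2'$. By \eqref{parts} and \eqref{small},
\[
\int\zeta_1\,d\pi_1^k+\int\zeta_2\,d\pi_2^k=-\int_\Omega\frac{\zeta_2'(y_2^k)}{2b(y_2^k)}\,\nabla y_2^k\cdot\nabla(N(y^k))\,dx+o(1)\to0.
\]
If $\zeta_2'$ has compact support, both functions are bounded, and we obtain
\[
\int\zeta_2\,d\pi_2=-Q_1\zeta_1(s).
\]
These identities and the total mass determine $\pi_2$, because the arc is a graph over the $y_2$-axis. The image of $\mu_2$ under $Y$ satisfies the same identities, by the same integration by parts on $(0,\infty)$ and $N(Y)=0$. Hence $\pi_i$ is the image of $\mu_i$ under $Y$ for $i=1,2$.

If $\theta<1/2$, we use instead functions of $y_1$ that vanish at $\bar y_1$ and satisfy $\zeta_2'=-2\zeta_1'/a$. The sum of the two integrals is then $\int_\Omega(\zeta_1'/a)(y_1^k)\,\nabla y_1^k\cdot\nabla(N(y^k))\,dx\to0$, and the conclusion is the same.

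{\it Step 4: Localization in case {\rm(a)}.} By Lemma~\ref{l:compare}(1), $w_i^k$ is bounded in $H^2(\Omega)$, so $w_i^k\to w_i$ uniformly. Also, $\rho_1^k=\tilde\rho_1^k-w_1^k$ converges weakly in $H^1(\Omega)$ to a function $\rho_1^\infty\ge0$, which is not zero because its trace is $g$. Hence $w_1=\gm-h+\sigma_1\cG\rho_1^\infty$ is positive on $\overline\Omega\setminus\Gamma$, while $w_1=w_2=0$ on $\Gamma$. By \eqref{qw} and Lemma~\ref{l:compare}(2) with $\phi=w_1^k$, we get $\int_\Omega q_i^kw_1\,dx\to0$ for $i=1,2$. So the mass of $q_i^k$ outside any neighborhood of $\Gamma$ tends to $0$, and $\int_\Omega q_i^k|\tilde\rho^k-\rho^k|\,dx\to0$. The images of $q_i^k\,dx$ under $\rho^k$ therefore also converge to $\pi_i$.

{\it Step 5: From reaction rates to enzymes.} For $\ve>0$ we have $v_i^k\ge q_i^k/\max\{\rho_i^k,\ve\}$. Taking $\ve$ small, we find for bounded continuous $\phi\ge0$ that
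\[
\liminf_{k\to\infty}\int_\Omega\phi(\rho^k)v_i^k\,dx\ge\int\frac{\phi(Y)}{Y_i}\,d\mu_i.
\]
We also know that $\limsup m_i^k\le m_i[\mu]$ in case (a), and that $m_1^k+m_2^k\to m_1[\mu]+m_2[\mu]$ in case (b). With $\phi=1$, we conclude that $m_i^k\to m_i[\mu]$. Applying the inequality to $\phi$ and to $\sup\phi-\phi$ shows that the integrals converge to the right-hand side. Since $u_i^k=v_i^k+\kappa_iq_i^k$, this proves \eqref{law}.

By \eqref{law}, for small $\ve>0$ the amount of $u_i^k$ in $\{\rho_i^k<\ve\}$ tends to $0$. Elsewhere $u_i^k\le q_i^k/f_i(\ve)$. The localization of the enzymes in case (a) thus follows from Step 4.
\end{proof}

\section{Bounds for Pathways of Arbitrary Length}
\label{s:Long}

\begin{theorem}
\label{t:long}
Consider boundary supply with any $n\ge1$. Let $J^\circ>0$ be the unique number with $\kappa_iJ^\circ<M_i$ for all $i$ and
\[
\sum_{i=1}^n\frac{J^\circ}{M_i-\kappa_iJ^\circ}=\gm.
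\]
Then
\[
\frac{J^\circ}e<\Big(1+\frac1n\Big)^{-n}J^\circ\le\sup_\cE J\le J^\circ.
\]
\end{theorem}

For $n=1$, $J^\circ=M_1f_1(\gm)$ is the supremum found in \cite{KL1}. For linear kinetics and a total budget $M$, the theorem shows that the optimal flux lies between $\gm M/(en^2)$ and $\gm M/n^2$.

\begin{proof}
{\it Step 1: The lower bound.} Let $c_i=J^\circ/[\gm(M_i-\kappa_iJ^\circ)]$, so that $\sum_ic_i=1$. Set
\[
\lambda_i=\prod_{j\le i}(1+c_j)^{-1},\qquad T=\gm/J^\circ,\qquad\mu_i=\lambda_iJ^\circ\delta_T.
\]
With ambient state $(\gm,0,\dots,0)$, we get $Y_i(T)=\gm c_i\lambda_i$ and $m_i[\mu]=M_i-\kappa_iJ^\circ$. Proposition~\ref{p:realize} gives $\sup_\cE J\ge\lambda_nJ^\circ$. By the inequality of arithmetic and geometric means, $\lambda_n\ge(1+1/n)^{-n}$.

{\it Step 2: An auxiliary maximization.} Let $u\in\cE$ with $J_0=J[u]>0$, and let $z_0,\dots,z_n$ be as in Lemma~\ref{l:compare}. Define
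\[
E_i=\sup\Big\{\int_\Omega\Big(z_i-\frac12\cG p\Big)p\,dx:\ p\in L^2_+(\Omega),\ \int_\Omega p\,dx=J_0\Big\}\qquad(i=0,\dots,n).
\]
These numbers are finite and at most $\gm J_0$. We claim that, for $i\ge1$, the supremum is attained at some $p_i\le q_i$. For $i=n$ we take $p_n=q_n$, which maximizes the concave functional even without constraints. This also shows that $E_n\ge0$.

For $i<n$ we have $Q_i>J_0$. Let $p_i$ maximize the functional over the weakly compact convex set $\{p:0\le p\le q_i,\ \int_\Omega p\,dx=J_0\}$. Its first variation at $p_i$ is $w=\cG(q_i-p_i)\ge0$. Let $t\ge0$ be the essential infimum of $w$ on $\{p_i>0\}$. Since mass can be moved from $\{p_i>0\}$ to $\{p_i<q_i\}$, we have $w\le t$ a.e.\ on the latter set. Testing $-\Delta w=q_i-p_i$ with $\max\{w-t,0\}$ shows that $w\le t$ in all of $\Omega$. Thus $\int_\Omega w(p-p_i)\,dx\le0$ for every $p\in L^2_+(\Omega)$ with integral $J_0$. The claim follows by concavity.

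{\it Step 3: The upper bound.} We use $p_i$ as a competitor for $E_{i-1}$. Since $p_i\le q_i=v_i\rho_i$, the Cauchy--Schwarz inequality gives $J_0^2\le m_i\int_\Omega\rho_ip_i\,dx$. Also, $0<m_i\le M_i-\kappa_iJ_0$ by \eqref{Qm}. Hence
\[
E_{i-1}-E_i\ge\int_\Omega\tilde\rho_ip_i\,dx\ge\int_\Omega\rho_ip_i\,dx\ge\frac{J_0^2}{M_i-\kappa_iJ_0}.
\]
Summing over $i$ and using $E_0-E_n\le\gm J_0$, we obtain $\sum_iJ_0/(M_i-\kappa_iJ_0)\le\gm$. The left-hand side increases with $J_0$, so $J_0\le J^\circ$.
\end{proof}

\end{document}
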